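\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tb}{\bar\theta}
\newcommand{\eb}{\bar\eta}
\newcommand{\pb}{\bar\phi}

\begin{document}
\title{Sharp Energy-Delay Tradeoffs for Random Routing\\ in a Load-Balanced Router}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Load-Balanced Router can save energy by switching off middle-stage nodes, at the price of longer delays. Andrews and Zhang gave an upper bound on this price under random routing. In this paper we determine it, up to a doubly logarithmic error term, for worst-case traffic that is fixed in advance and obeys a leaky-bucket constraint at every port.

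Our upper bound holds for all speedups whenever more than one middle node is needed and the internal load $\rho=1-\ve$ is below one. It uses no independence approximation and stays bounded as the number of ports $n$ grows. We match it from below when $n\ge 1+2/\rho$, and so obtain the exact decay rate of the worst-case delay tail. For equal speedups in heavy traffic this rate is of order $\ve$ per transmission time, where the earlier bound gave order $\ve^2$, and it is asymptotically half the rate of a single queue. In the same regime the worst-case median delay is larger than the delay scale of a single queue by a factor of order $\log\min\{n,1/\ve\}$, once this factor is large.
\end{abstract}

\section{Introduction}

The {\em Load-Balanced Router} \cite{CLJ,Keslassy} sends every packet through a middle stage on the way to its output. When the middle node is chosen at random, as in Valiant's two-phase routing \cite{Valiant}, the internal links are evenly loaded on average and no central scheduler is required. In this work we ask how much delay the random choices cause, and how this delay depends on the number of middle nodes that are powered.

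\subsection{Energy Considerations and Earlier Bounds}

Andrews and Zhang \cite{AZ} studied this architecture as a way of making energy consumption follow the load. A router with $M$ active middle nodes draws some power $w(M)$, so we would like $M$ to be close to the smallest value that carries the traffic. Their main theorem bounds the probability that the end-to-end delay exceeds $d$ by a function of $M$ that decays exponentially in $d$.

That bound leaves the true tradeoff open. With equal speedups and internal load $1-\ve$, its decay rate is $O(\ve^2)$ per transmission time, so it is weakest where the energy saving is greatest. It also grows linearly with the number of ports. Finally, its closed form treats first-stage delays as independent of the traffic offered to the second stage. (An expression that accounts for the dependence appears in \cite{AZ}, but is not evaluated.)

We know of no later improvement for this model, although neighboring questions have been studied. Prasad et al.\ \cite{Prasad} compare random and round-robin splitting in load-balanced networks. Attiya and Hay \cite{AH} prove lower bounds on the average relative delay of parallel packet switches, and Sprinklers \cite{Sprinklers} modifies the routing rule to prevent reordering. Recently McClure et al.\ \cite{Ofan} showed that random packet spraying at full load builds queues that grow as the square root of the message size. Their analysis of downstream queues neglects upstream queueing delay. The effect of that delay is the main subject of this paper.

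\subsection{Model and Definitions}
\label{s:model}

We use the router of \cite{AZ}. It has $n$ inputs, $n$ outputs and $m$ middle nodes, of which $M\le m$ are active. Each unit-size packet picks an active node uniformly and independently. A packet from input $i$ to output $k$ that picks node $j$ is transmitted in full on link $ij$ and then on link $jk$. Every link has its own unbounded FIFO buffer. For speedups $\alpha$ and $\beta$ the two transmissions take times
\[
a=m/\alpha \quad\mbox{and}\quad b=m/\beta,\qquad\mbox{and we write } c=\max\{a,b\}.
\]
The {\em delay} of a packet runs from its arrival to the end of its second transmission. As in the main theorem of \cite{AZ}, queueing on the external output line is not included.

A {\em traffic pattern} is a finite set of packets, each with an arrival time, an input and an output. It is fixed before the random choices are made, and the router starts empty. Simultaneous arrivals enter in a fixed order, and ties at the middle stage are broken arbitrarily. The pattern is {\em admissible} if each input and each output has at most $\sigma+rt$ packets arriving in every closed interval of length $t$. Here $\sigma\ge1$ is the burst size and $r$ is the port rate, called $\bar r$ in \cite{AZ}. We put no constraint on individual input-output pairs, and our lower bound uses this freedom. (The per-pair burst parameters of \cite{AZ} do not enter the bounds proved there.)

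We assume throughout that
\begin{equation}
1<rc<M. \label{eq:standing}
\end{equation}
This says that one middle node cannot carry the traffic and that $M$ nodes can, with room to spare. For $0<\delta\le 1/2$ we study the best possible delay guarantee,
\[
d(\delta)=\inf\{d:\ \Pr[\mbox{delay of }P>d]\le\delta \mbox{ for every packet $P$ of every admissible pattern}\}.
\]
We use the notation
\[
\lambda=\frac rM,\qquad \rho=\lambda c,\qquad \ve=1-\rho,\qquad \ve_2=1-\lambda b,\qquad \tau=\frac1{\lambda\ve},
\]
\[
K=\min\{n,1/\ve_2\},\qquad \ell=2+\ln(K/\delta).
\]
Thus $\rho$ is the load on the slower stage and $\ve_2\ge\ve$ is the spare capacity of the second stage. Note that $1/r<c<1/\lambda<\tau$ and $c/\ve\le\tau$. The letter $C$ denotes an absolute constant that may change from line to line.

The answer is expressed through the functions
\[
\Lambda(y)=r\ln\Big(1+\frac{e^y-1}{M}\Big),\qquad \Gamma(\theta)=\Lambda\big(\theta b+a\Lambda(\theta b)\big).
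\]
Let $\theta_1,\theta_2,\theta_3,\theta_4$ be the positive roots, in this order, of
\begin{equation}
\Lambda(\theta a)=\theta,\qquad \Lambda(\theta b)=\theta,\qquad \Gamma(\theta)=\theta+\Lambda(\theta b),\qquad \Gamma(\theta)=\theta_1. \label{eq:roots}
\end{equation}
A root that does not exist is taken to be $\infty$, with $1/\infty=0$. The first two are the decay rates of the two stages in isolation. The other two come from the interaction between the stages. We set $\theta_0=\min\{\theta_1,\theta_2,\theta_3\}$, $\theta_*=\min\{\theta_0,\theta_4\}$ and
\begin{equation}
d_0(\delta)=\max\left\{\frac{\ln K}{\theta_1}+\frac{\ln(1/\delta)}{\theta_0},\ \frac{\ln(1/\delta)}{\theta_4}\right\}. \label{eq:d0}
\end{equation}

\subsection{Results}

All of the following statements assume (\ref{eq:standing}).

\begin{itemize}
\item In Section~\ref{s:upper} we prove that $d(\delta)\le d_0(\delta)+C(\tau\ln\ell+\sigma/r)$, for all $n$ and all speedups.

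\item In Section~\ref{s:lower} we prove that $d(\delta)\ge d_0(\delta)-C\tau\ln\ell$ whenever $n\ge1+2/\rho$. Five ports suffice at any load $\rho\ge1/2$. Under this condition $\theta_*$ is the exact decay rate of the worst-case delay tail. The two bounds together form our main result, Theorem~\ref{t:main}.

\item In Section~\ref{s:tradeoff} we specialize to equal speedups and $n\ge4$. As $\ve\to0$ and $K/\delta\to\infty$,
\[
d(\delta)=(1+o(1))\,\frac{a(1-1/M)}{\ve}\,\ln\frac{\sqrt{\min\{n,1/\ve\}}}{\delta}+O(\sigma/r).
\]
Here $\ve$ is the fraction of the active nodes that is not needed for throughput, so this formula gives the energy-delay tradeoff with its leading constant.

\item In Section~\ref{s:numerical} we evaluate the decay rate for the example router of \cite{AZ}.
\end{itemize}

We have not optimized the constants $C$, and we do not claim that the error terms are best possible.

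\section{Load and Decay Rates}

We first collect some facts about (\ref{eq:roots}). Since $M\ge2$, the function $\Lambda$ is increasing and strictly convex, with $\Lambda(0)=0$. It is therefore superadditive on $[0,\infty)$, and $\Lambda(y)/y$ increases from $\lambda$ to $r$. Its derivative $\Lambda'(y)=re^y/(M-1+e^y)$ is log-concave, and
\begin{equation}
\Lambda(y)\le\lambda(e^y-1)\le\lambda y(1+y)\qquad(0\le y\le1). \label{eq:quad}
\end{equation}

\begin{lemma}
\label{l:rates}
(i) Each equation in (\ref{eq:roots}) has at most one positive root, and its left side is at most its right side exactly up to that root.
(ii) $1/(2\tau)\le\theta_*\le\theta_0<\infty$.
(iii) If $a\le b$ then $\theta_*=\theta_0$ and $\theta_*+\Lambda(\theta_*b)\le\theta_1$. If $a=b$ the last relation is an equality.
\end{lemma}
\begin{proof}
Write $\eta=\Lambda(\theta b)$. The ratios $\Lambda(\theta a)/\theta$, $\eta/\theta$ and
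\[
\frac{\Gamma(\theta)-\eta}{\theta}=\frac{a\eta}{\theta}\int_0^1\Lambda'(\theta b+t\eta a)\,dt
\]
increase strictly from limits below $1$, and $\Gamma$ increases strictly from $0$. This gives (i).

Since $rc>1$, one of $\theta_1,\theta_2$ is finite. By (\ref{eq:quad}) we have $\Lambda(y)\le y/c$ for $y\le\ve$, so $\theta_1,\theta_2\ge\ve/c$. At $\theta=\ve/(2c)$ we get $\eta\le\theta$ and $\theta b+\eta a\le\ve$, and hence $\Gamma(\theta)\le\theta+\eta\le\theta_1$. So $\theta_*\ge\ve/(2c)\ge1/(2\tau)$.

If $a\le b$ and $\theta\le\theta_3$ then $\Lambda((\theta+\eta)a)\le\Gamma(\theta)\le\theta+\eta$. Thus $\Gamma(\theta)\le\theta+\eta\le\theta_1$, and so $\theta\le\theta_4$. If $a=b$ then the third equation is equivalent to $\theta+\eta=\theta_1$, and $\theta_3<\theta_1=\theta_2$.
\end{proof}

We shall work slightly below the critical rates. The next lemma measures the negative drift that this provides.

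\begin{lemma}
\label{l:slack}
Let $y>0$, $\mu\ge1/(2\tau)$ and $\ve'\ge\ve$. If $\Lambda(y)\le\mu$ and $\lambda y\le(1-\ve')\mu$, then
\[
\Lambda\big((1-1/\ell)y\big)\le(1-1/\ell)\mu-\frac{\ve'}{8\ell\tau}.
\]
\end{lemma}
\begin{proof}
The function $f(t)=\Lambda(ty)-t\mu$ is convex and $f(1)\le0$. Let $t_0=\min\{1/2,\ve/(2y)\}$. Since $\mu/y\ge\lambda$, we have $t_0\mu\ge1/(4\tau)$. By (\ref{eq:quad}),
\[
f(t_0)\le t_0\mu\big[(1-\ve')(1+\ve/2)-1\big]\le-t_0\mu\ve'/2\le-\ve'/(8\tau).
\]
As $t_0\le1-1/\ell$, convexity gives $f(1-1/\ell)\le f(t_0)/\ell$.
\end{proof}

\section{Overview of Delay Analysis}

\subsection{Relationship with Stochastic Network Calculus}

Network calculus \cite{Cruz} and its stochastic version \cite{Jiang} combine bounds on arrivals and service along a path. For a single queue, Kingman's martingale argument \cite{Kingman} avoids the loss from a union bound over time. Ganesh \cite{Ganesh} found the decay rate of the sojourn time for stationary queues in series, and sharper tail bounds for tandems are given in \cite{Bouillard,CM}. These results concern prescribed stochastic arrival and service processes. In our setting a second-stage queue merges parts of the output of $n$ first-stage queues, and an adversary decides which parts.

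From \cite{AZ} we take the idea of tracing a second-stage busy period back to arrivals at the inputs. We also use Kingman's argument, and the standard fact that a large backlog builds up at an exponentially tilted arrival rate (see for example \cite{Anantharam}).

\subsection{Our Approach}

\paragraph{One fluctuation can delay a packet twice}
Suppose that $a=b$ and that input $i$ has been sending to output $k$. A packet $P$ finds a backlog $x$ on link $ij$, and from then on other inputs supply the traffic for $k$. While $P$ waits, link $ij$ alone keeps link $jk$ busy, and the new traffic adds a backlog of about $\rho x$ there. In heavy traffic the delay of $P$ is therefore about $2x$. This effect is responsible for $\theta_3$ and $\theta_4$.

\paragraph{The second stage remembers the worst input}
Now let the traffic for $k$ move from one loaded input to the next. When it meets an unusually long queue, link $jk$ is starved and then receives a burst, which drains only at rate $\ve_2$. Roughly $K$ inputs can be tried before the burst is gone, and the longest of $K$ independent queues has workload about $(\ln K)/\theta_1$.

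\paragraph{Nothing worse can happen}
For the upper bound we split the second-stage busy period at its oldest packet that either shares an input with $P$ or was not delayed for long. We handle the older packets with a telescoping sum, similar to the counting behind the distributional form of Little's law \cite{HN}. Each resulting term is a sum over a few disjoint time intervals. A packet that affects both stages receives the sum of its two weights within one interval, so we never need the stages to be independent.

\section{Analytical Bounds on Delay}
\label{s:upper}

Fix an admissible pattern and a packet $P$ from input $i$ to output $k$ that arrives at time $0$. Let $D$ be its delay, and condition on its middle node $j$. Another packet $p$ is {\em marked} if it also picks $j$. The indicators $\xi_p$ of these events are independent with mean $1/M$. We put $\xi_P=0$.

We write $t_p$ for the arrival time of $p$ and $\prec$ for the order of arrival. A {\em point} is a time together with a position between the packets that arrive at that time, by default after all of them. The points just before and after $p$ are $p^-$ and $p^+$, and the point $0$ is the position of $P$. For an interval $I$ between two points, let $N_h(I)$ count the marked packets arriving at input $h$, and let $N(I)$ count those destined for output $k$. Define
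\[
R_h(I)=aN_h(I)-|I|,\qquad R(I)=bN(I)-|I|,\qquad W_h(t)=\max_{v\le t}R_h(v,t).
\]
Then $W_h(t)$ is the workload of link $hj$ at $t$, not counting $P$.

For every fixed interval $I$ and all $y,y'\ge0$,
\begin{equation}
\ln\E\, e^{yN(I)+y'N_h(I)}\le(|I|+\sigma/r)\,\Lambda(y+y'). \label{eq:mgf}
\end{equation}
To see this, let $A=\sigma+r|I|$ and suppose that $g$ packets of $I$ go from $h$ to $k$. The left side is at most $[g\Lambda(y+y')+(A-g)(\Lambda(y)+\Lambda(y'))]/r$, and $\Lambda$ is superadditive. Admissibility also shows, for every $\mu>0$ and every time $t$, that the packets for output $k$ satisfy
\begin{equation}
\sum_{p:\,t_p\le t}e^{-\mu(t-t_p)}\le\int_0^\infty\mu e^{-\mu v}(\sigma+rv)\,dv=\sigma+r/\mu. \label{eq:sum}
\end{equation}

\subsection{Input stage analysis}

A single input is handled by Kingman's argument.

\begin{lemma}
\label{l:kingman}
For every fixed point $t$, every real $y$ and every finite $\phi\in(0,\theta_1]$, we have $\Pr[W_h(t)\ge y]\le e^{-\phi(y-\sigma/r)}$.
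\end{lemma}
\begin{proof}
Number the packets of input $h$ backwards from $t$. The first $l$ of them span a time of at least $(l-\sigma)/r$. Hence $W_h(t)\le\sigma/r+\max_{l\ge0}X_l$, where $X_l=\sum_{g\le l}(a\xi_g-1/r)$. Since $\Lambda(\phi a)\le\phi$, the sequence $e^{\phi X_l}$ is a supermartingale, and the maximal inequality applies.
\end{proof}

To follow a backlog from an input into the middle stage we need a bound in which the weights of the packets change along the way. Put $\kappa=\ve/(32\ell\tau)$. For $\Phi>0$, a {\em $\Phi$-score} is a function $F(I)=\sum_{p\in I}f_p\xi_p-\mu|I|$ with the following properties. The weights $f_p\in[0,\Phi c]$ are deterministic and vanish outside the packets of two fixed ports, the drift satisfies $0\le\mu\le\Phi$, and
\begin{equation}
\ln\E\, e^{F(I)}\le\Phi\sigma/r-\kappa|I|\qquad\mbox{for every fixed } I. \label{eq:score}
\end{equation}

\begin{lemma}
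\label{l:chain}
Let $F_1,F_2,F_3$ be $\Phi$-scores, and let
\[
Z=\sup_{v_3\le v_2\le v_1\le0}\big[F_1(v_1,0)+F_2(v_2,v_1)+F_3(v_3,v_2)\big].
\]
Then $\E\, e^Z\le C\ell^3(1+\Phi\tau)^6e^{C\Phi\sigma/r}$.
\end{lemma}
\begin{proof}
Divide the past into blocks of length $L=1/(\Phi\min\{1,\Phi c\})$, numbered $1,2,\dots$ backwards from $0$. For a block $A$, let $U_A$ be the supremum of $\sum_gF_g(I_g)$ over disjoint, possibly empty, intervals $I_1,I_2,I_3\subseteq A$. We claim that
\begin{equation}
\E\, e^{U_A}\le Ce^{C\Phi\sigma/r}. \label{eq:block}
\end{equation}

Suppose first that $\Phi c\ge1$. Bound $U_A$ by dropping the drifts and giving each packet the largest of its three weights. By independence and (\ref{eq:score}),
\[
\E\, e^{U_A}\le\prod_{g=1}^3\E\, e^{F_g(A)+\Phi L}\le e^{3+3\Phi\sigma/r}.
\]
Now suppose that $\Phi c<1$. Let $Y_g$ be the largest absolute value of a partial sum of the centered terms $f_p(\xi_p-\E\xi_p)$ of $F_g$ in $A$. By Jensen's inequality $\E F_g(I)\le\Phi\sigma/r$, so $F_g(I)\le\Phi\sigma/r+2Y_g$ for all $I\subseteq A$. Each centered term $X$ has $|X|\le1$, so $\E e^{\pm6X}\le e^{C\operatorname{Var}X}$. The variances add up to at most
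\[
2(\sigma+rL)\Phi^2c^2/M\le2+2\Phi\sigma/r.
\]
Doob's $L^2$ inequality, applied to the exponentials of $\pm3$ times the partial sums, gives $\E e^{6Y_g}\le Ce^{C\Phi\sigma/r}$. H\"older's inequality now yields (\ref{eq:block}).

Fix the blocks $l_1\le l_2\le l_3$ that contain $v_1,v_2,v_3$. Each distinct block $A$ among these contributes at most $U_A$. The other blocks up to $l_3$ form at most three fixed intervals, each evaluated by a single score, of total length at least $(l_3-3)^+L$. All these contributions depend on disjoint sets of packets. Summing over the choices of blocks,
\[
\E\, e^Z\le Ce^{C\Phi\sigma/r}\sum_{l\ge1}l^2e^{-\kappa L(l-3)^+}\le Ce^{C\Phi\sigma/r}\Big(1+\frac1{\kappa L}\Big)^3.
\]
Finally, $1/(\kappa L)\le32\ell\tau\Phi^2c/\ve\le32\ell(\Phi\tau)^2$.
\end{proof}

\subsection{Middle stage analysis}

Let $S_p$ be the time at which a packet $p$ routed through $j$ reaches that node, and let $x=S_P=W_i(0)+a$. Let $s$ be the start of the busy period of link $jk$ in which $P$ is served. Let $\cB$ be the set of packets served in this period up to and including $P$. Then $D=s+b|\cB|$, and $s\le S_p\le x$ for all $p\in\cB$. For $p\in\cB$ define
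\[
D_p=s+b\,|\{p'\in\cB:p'\succeq p\}|.
\]
If $p\preceq P$ comes from input $h$, then $S_p=t_p+W_h(p^-)+a$, and therefore
\begin{equation}
D_p\le s+2b+bN(p^+,x)\le G_p:=a+2b+W_h(p^-)+R(p^+,0)+bN(0,x). \label{eq:G}
\end{equation}

We shall choose a threshold $\Delta\ge0$. A marked packet $p\prec P$ for output $k$ is {\em slow} if it comes from an input $h\ne i$ and $W_h(p^-)>\Delta$. Let $u$ be the first packet of $\cB$, in the order $\prec$, that is not slow. Since $P$ is not slow, $u\preceq P$. For any $\theta>0$,
\[
e^{\theta D}-e^{\theta D_u}=(1-e^{-\theta b})\sum_{p\in\cB,\ p\prec u}e^{\theta D_p}.
\]
If this sum is nonempty then $D=D_p$ for a slow packet $p$. So we have two bounds at once, where an empty maximum is zero:
\begin{equation}
0\le e^{\theta D}-e^{\theta D_u}\le\min\Big\{\max_{p\ \rm slow}e^{\theta G_p},\ \ \theta b\sum_{p\ \rm slow}e^{\theta G_p}\Big\}. \label{eq:split}
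\end{equation}
They will produce the two terms $n$ and $1/\ve_2$ in the definition of $K$.

In the next two lemmas $\tb$ is either $\theta_0$ or $\theta_*$, and $\eb=\Lambda(\tb b)\le\tb$. Removing the bar from a rate multiplies it by $1-1/\ell$. For example $\theta=(1-1/\ell)\tb$ and $\eta=(1-1/\ell)\eb$. By Lemma~\ref{l:rates}(ii), every finite rate $\pb\ge\theta_*$ satisfies
\begin{equation}
1/\phi\le4\tau\qquad\mbox{and}\qquad B/\phi\le B/\pb+4\tau\quad(0\le B\le\ell). \label{eq:unbar}
\end{equation}
We write $X\lesssim Y$ for $X\le\ell^Ce^{C\theta(\tau+\sigma/r)}Y$. By convexity $\Lambda(\theta b)\le\eta$. Since $x$ is determined by the marks before $P$, (\ref{eq:mgf}) gives
\begin{equation}
\E\big[e^{\theta bN(0,x)}\mid\mbox{marks before }P\big]\le e^{\eta(x+\sigma/r)}\lesssim e^{\eta W_i(0)}. \label{eq:future}
\end{equation}
This accounts for all the packets that overtake $P$.

\begin{lemma}
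\label{l:other}
Let $\tb=\theta_0$. There is a threshold $\Delta\le(\ln K)/\theta_1+C(\tau+\sigma/r)$ for which
\[
\E\big[e^{\theta D}-e^{\theta D_u}\big]+\E\big[e^{\theta D_u};\ u\mbox{ is not from input }i\big]\lesssim e^{\theta\Delta}.
\]
\end{lemma}
\begin{proof}
Let $\kappa_2=\ve_2/(32\ell\tau)\ge\kappa$ and $F(I)=\theta R(I)+\kappa_2|I|$. For $h\ne i$ and $\tb\le\pb\le\min\{\theta_1,\ell\tb\}$ define
\[
Z_h=\sup_{t\le0}\big[\phi W_h(t)+F(t,0)\big]+\eta W_i(0).
\]
We first show that, for an absolute constant $C_0$,
\begin{equation}
\E\, e^{Z_h}\lesssim e^{C_0\phi\sigma/r}. \label{eq:Zh}
\end{equation}
The variable $Z_h$ is the supremum of $\phi R_h(v,t)+F(t,0)+\eta R_i(v',0)$ over $v\le t\le0$ and $v'\le0$. According as $v'\ge t$, $v\le v'\le t$ or $v'\le v$, this sum has the form in Lemma~\ref{l:chain} with $F_1=F+\eta R_i$ and
\[
(F_2,F_3)=(F,\ \phi R_h),\qquad(\phi R_h+\eta R_i,\ \phi R_h)\qquad\mbox{or}\qquad(\phi R_h+\eta R_i,\ \eta R_i).
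\]
In the last case we may replace $F_3$ by $\theta R_i$, because $\eta\le\theta$ and the supremum over $v_3$ is nonnegative.

All these functions are then $2\pb$-scores. The conditions on weights and drifts are immediate. For (\ref{eq:score}) we combine (\ref{eq:mgf}) with Lemma~\ref{l:slack} as follows.
\begin{itemize}
\item For $\phi R_h$ take $(y,\mu,\ve')=(\pb a,\pb,\ve)$, using $\pb\le\theta_1$. The function $\theta R_i$ is treated in the same way.
\item For $\theta R$ take $(\tb b,\tb,\ve_2)$, using $\tb\le\theta_2$. For $\theta R+\eta R_i$ take $(\tb b+\eb a,\ \tb+\eb,\ \max\{\ve,\ve_2/2\})$, using $\tb\le\theta_3$ and $\eb\le\tb$. In both cases the negative drift is at least $2\kappa_2$, so (\ref{eq:score}) survives the addition of $\kappa_2|I|$.
\item The two parts of $\phi R_h+\eta R_i$ are independent, and $\ln\E e^{\eta R_i(I)}\le\eta\sigma/r$ because $\eta\le\theta_1$.
\end{itemize}
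Since $\pb\le\ell\tb$, we have $(1+2\pb\tau)^6\lesssim1$. So Lemma~\ref{l:chain} gives (\ref{eq:Zh}).

Now take $\pb=\min\{\theta_1,\ell\tb\}$ and $\Delta=(\ln K)/\phi+C_0\sigma/r$. We have $(\ln K)/\pb\le(\ln K)/\theta_1+2\tau$, so $\Delta$ has the stated size by (\ref{eq:unbar}). A slow packet $p$ from input $h$ satisfies
\[
\theta W_h(p^-)\le(\theta-\phi)\Delta+\phi W_h(p^-).
\]
By (\ref{eq:G}), (\ref{eq:future}) and (\ref{eq:Zh}),
\[
\E\max_{p\ \rm slow}e^{\theta G_p}\lesssim e^{(\theta-\phi)\Delta}\sum_{h\ne i}\E\, e^{Z_h}\lesssim\frac nK\,e^{\theta\Delta}.
\]
For a fixed packet $p\prec P$ from $h\ne i$ to $k$, the mark $\xi_p$ is independent of $(W_h(p^-),R(p^+,0),W_i(0))$. Hence
\[
\E\big[e^{\theta G_p};\ p\mbox{ is slow}\big]\lesssim\frac1M\,e^{(\theta-\phi)\Delta}e^{-\kappa_2|t_p|}\,\E\, e^{Z_h}.
\]
Summing with (\ref{eq:sum}) and using $b/M<1/r$,
\[
\theta b\,\E\sum_{p\ \rm slow}e^{\theta G_p}\lesssim\Big(\frac{\theta\sigma}{r}+\frac{\theta}{\kappa_2}\Big)\frac{e^{\theta\Delta}}K\lesssim\frac{e^{\theta\Delta}}{\ve_2K}.
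\]
One of $n/K$ and $1/(\ve_2K)$ equals $1$, so (\ref{eq:split}) bounds the first expectation in the lemma.

If $u$ is not from input $i$, then (\ref{eq:G}) gives $D_u\le a+2b+\Delta+\sup_{t\le0}R(t,0)+bN(0,x)$. The bound on the second expectation follows from (\ref{eq:future}) and from (\ref{eq:Zh}) with $\pb=\tb$ and any one $h\ne i$, since $W_h\ge0$.
\end{proof}

\begin{lemma}
\label{l:own}
Let $\tb=\theta_*$. For every threshold $\Delta$ we have $\E[e^{\theta D_u};\ u\mbox{ is from input }i]\lesssim1$.
\end{lemma}
\begin{proof}
Put $y=\tb b+\eb a$ and $\bar\omega=\min\{\tb+\eb,\theta_1\}\ge\tb$. From $\tb\le\min\{\theta_3,\theta_4\}$ we get
\begin{equation}
\Lambda(y)\le\bar\omega,\qquad y\le\theta_1a,\qquad y\le c\,\bar\omega. \label{eq:omega}
\end{equation}
We bound the expectation separately on two events.

{\em Case 1: $a\le b$ or $s\le0$.} Let $\theta'=\omega-\eta\in[0,\theta]$. If $a\le b$ then $\theta'=\theta$ by Lemma~\ref{l:rates}(iii). So $\theta s\le\theta's$ throughout this case. Write $X(t)=t+W_i(t)$, so that $s\le X(u^-)+a$. By the first inequality of (\ref{eq:G}) and by (\ref{eq:future}), it suffices to show $\E e^Z\lesssim1$ for
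\[
Z=\sup_{t,v'\le0}\big[\min\{\theta X(t),\theta'X(t)\}+\theta bN(t,0)+\eta R_i(v',0)\big].
\]
If $v'\ge t$, the expression in brackets is at most
\[
(\theta R+\eta R_i)(v',0)+\theta R(t,v')+\theta W_i(t).
\]
The three functions involved are $2\tb$-scores, by the same checks as in Lemma~\ref{l:other}. If $v'\le t$, then $R_i(v',0)\le W_i(t)+R_i(t,0)$, and the expression is at most
\[
F'(t,0)+\omega W_i(t),\qquad\mbox{where } F'(I)=\theta bN(I)+\eta aN_i(I)-\omega|I|.
\]
By (\ref{eq:mgf}), (\ref{eq:omega}) and Lemma~\ref{l:slack} with $\mu=\bar\omega$ and $\ve'=\ve$, both $F'$ and $\omega R_i$ are $2\tb$-scores. Lemma~\ref{l:chain} completes this case.

{\em Case 2: $a>b$ and $s>0$.} Here $\theta_1<\infty$, and we bound $D\ge D_u$ directly. Let $V(t,t')$ count the marked packets for $k$, from inputs other than $i$, with $S_p\ge t$ and $t_p\le t'$. This family of variables is independent of $x$. Fix times $t\le t'$. Telescoping over the packets counted by $V(t,t)$ gives
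\[
e^{\theta bV(t,t)}\le1+(e^{\theta b}-1)\sum_p\xi_p\,\mathbf 1\big[W_{h(p)}(p^-)\ge t-t_p-a\big]\,e^{\theta bN_p}.
\]
The sum is over packets for $k$ with $t_p\le t$ and input $h(p)\ne i$, and $N_p$ counts the marked packets for $k$ that follow $p$ and arrive by time $t$. The three factors in each term are independent. Apply Lemma~\ref{l:kingman} at rate $\tb$, then (\ref{eq:mgf}), and then (\ref{eq:sum}) with $\mu=\tb/\ell\le\tb-\eta$. We obtain
\[
\E\, e^{\theta bV(t,t)}\lesssim1+\frac{\theta b}{M}\Big(\sigma+\frac{r\ell}{\tb}\Big)\lesssim1.
\]
The marks after time $t$ are independent of $V(t,t)$, so $\E e^{\theta bV(t,t')}\lesssim e^{\eta(t'-t)}$.

Link $ij$ delivers packets at least $a$ apart, so at most $1+(x-s)/a$ packets of $\cB$ come from input $i$. Rounding $s$ down to a multiple $t$ of $1/\theta$ gives
\[
D\le t+1/\theta+b+(b/a)(x-t)+bV(t,x).
\]
Given $x$, there are at most $1+\theta x$ possible values $t\in[0,x]$. With $\chi=\max\{\theta,\ \theta b/a+\eta\}$ it follows that
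\[
\E[e^{\theta D};\ s>0]\lesssim\E\big[(1+\theta x)e^{\chi x}\big]\le\ell\,\E\, e^{(1+1/\ell)\chi x}.
\]
We have $\chi\le2\theta$, and $(1+1/\ell)\chi\le(1-1/\ell^2)\theta_1$ by (\ref{eq:omega}). By Lemma~\ref{l:kingman}, $x-a-\sigma/r$ is stochastically at most an exponential variable of rate $\theta_1$. The last expectation is therefore at most $\ell^2e^{3\theta(a+\sigma/r)}\lesssim1$.
\end{proof}

\subsection{End-to-end delay}

\begin{lemma}
\label{l:upper}
$d(\delta)\le d_0(\delta)+C(\tau\ln\ell+\sigma/r)$.
\end{lemma}
\begin{proof}
Take $\Delta$ from Lemma~\ref{l:other}, let $\theta=(1-1/\ell)\theta_0$, and put
\[
d_1=\frac{\ln K}{\theta_1}+\frac{\ln(1/\delta)}{\theta_0}+C\Big(\tau\ln\ell+\frac\sigma r\Big),\qquad
d_2=\frac{\ln(1/\delta)}{\theta_*}+C\Big(\tau\ln\ell+\frac\sigma r\Big).
\]
Let $A$ be the event that $u$ is from input $i$. For large enough $C$, Markov's inequality, (\ref{eq:unbar}) and Lemmas~\ref{l:other} and~\ref{l:own} give
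\[
\Pr\big[e^{\theta D}-\mathbf 1_Ae^{\theta D_u}>e^{\theta d_1}\big]\le\delta/2,\qquad
\Pr[A\mbox{ and }D_u>d_2]\le\delta/2.
\]
Outside these events $e^{\theta D}\le e^{\theta d_1}+e^{\theta d_2}$, so $D\le\max\{d_1,d_2\}+4\tau$. The claim follows because $\theta_*=\min\{\theta_0,\theta_4\}$.
\end{proof}

\section{Tightness of the Bounds}
\label{s:lower}

In this section we construct patterns in which the packets of each port are at least $1/r$ apart. Such patterns are admissible for every $\sigma\ge1$. Marks again refer to the node $j$ chosen by the packet $P$ whose delay we measure.

\subsection{Streams of packets}

A {\em stream} of duration $T$ starting at time $t$ consists of packets for one output at the times $t+g/r$, $g=1,\dots,\lfloor rT\rfloor$. It ends at time $t+T$. It is {\em spread} if its packets are dealt cyclically to $\nu=\lceil2/\rho\rceil$ inputs that carry no other traffic.

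\begin{lemma}
\label{l:spread}
Let the packets of a spread stream be marked independently with probability $q$, where $rq\le1/(\rho c)$. At any fixed time, the expected number of its marked packets in the first stage is at most $3\nu$.
\end{lemma}
\begin{proof}
At each input the packets are $\nu/r\ge2qa$ apart. Number them backwards, omitting the most recent one. The workload $W$ satisfies $W/a\le1+\max_{l\ge0}\sum_{g\le l}(\xi_g-2q)$. Since $\E e^{\xi_g-2q}\le1$, the maximum exceeds $y$ with probability at most $e^{-y}$. The number of packets present is $\lceil W/a\rceil$, which has mean at most $3$.
\end{proof}

We need a lower bound on binomial tails due to Alfers and Dinges \cite{AD}, in the form proved by Serov and Zubkov \cite{SZ}. For integers $1\le g<N$ and $0<q<1$,
\begin{equation}
\Pr[\mathrm{Bin}(N,q)\ge g]\ge\Pr\Big[\mathcal N\ge\operatorname{sgn}(g/N-q)\sqrt{2N\,\mathrm{KL}(g/N,q)}\Big], \label{eq:SZ}
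\end{equation}
where $\mathcal N$ is standard normal and $\mathrm{KL}(z,q)=z\ln\frac zq+(1-z)\ln\frac{1-z}{1-q}$. In particular the probability is at least $1/2$ when $g\le Nq$. Write $J(y)=y\Lambda'(y)-\Lambda(y)$, which is positive for $y>0$.

\begin{lemma}
\label{l:stream}
Consider a stream of duration $T$, and let $y>0$ satisfy $TJ(y)\le\ell$.

(i) With probability at least $e^{-TJ(y)}/(C\ell)$, at least $T\Lambda'(y)-2$ of its packets are marked.

(ii) If $\Lambda(y)\le y/c$ then $\Lambda'(y)\le1/(\rho c)$. If in addition the stream is spread, then with probability at least $e^{-TJ(y)}/(C\ell)$, at least $T\Lambda'(y)-C/\rho$ of its packets reach node $j$ by the time it ends.
\end{lemma}
\begin{proof}
Let $q=\Lambda'(y)/r\in(1/M,1)$, so that $r\,\mathrm{KL}(q,1/M)=J(y)$. Let $N=\lfloor rT\rfloor$ and $g=\lfloor Nq\rfloor\ge T\Lambda'(y)-2$. The probability bounds are trivial if $g=0$. Otherwise (\ref{eq:SZ}) shows that at least $g$ packets are marked with probability at least $\Pr[\mathcal N\ge\sqrt{2TJ(y)}]\ge e^{-TJ(y)}/(C\ell)$. This proves (i).

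By Jensen's inequality and the log-concavity of $\Lambda'$,
\[
\frac1c\ge\frac{\Lambda(y)}y=\int_0^1\Lambda'(ty)\,dt\ge\sqrt{\lambda\Lambda'(y)},
\]
which is the first claim of (ii). Call the number of marked packets left in the first stage at the end of the stream the {\em residue}. Marking one more packet raises one workload by an amount in $[0,a]$, and so raises the residue by $0$ or $1$. Hence both the residue and the number of packets delivered are nondecreasing in the marked set.

For any marking probability, a marked set conditioned to have size at least $g$ can be coupled to contain a uniformly random $g$-subset of the stream. At marking probability $q$ this condition has probability at least $1/2$. By Lemma~\ref{l:spread}, a uniform $g$-subset therefore has expected residue at most $6\nu$, and delivers at least $g-12\nu$ packets with probability at least $1/2$. The same coupling at marking probability $1/M$, together with (i), proves (ii).
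\end{proof}

We record one consequence. Suppose that $\theta_1<\infty$ and $0<B\le\ell$. To {\em load an input with budget $B$} is to give it a stream of duration $T=B/J(\theta_1a)$. Since $T(a\Lambda'(\theta_1a)-1)=B/\theta_1$, part (i) shows that its workload $W$ towards node $j$, at time $1/r$ after the stream ends, satisfies
\begin{equation}
\Pr[W\ge B/\theta_1-3c]\ge e^{-B}/(C\ell). \label{eq:load}
\end{equation}

\subsection{Rotating the traffic among the inputs}

Let $\ell_0$ be a sufficiently large absolute constant.

\begin{lemma}
\label{l:rotate}
Suppose that $K\ge\ell\ge\ell_0$ and $0\le B\le\ln(1/\delta)$. There is a pattern that leaves $1+\nu$ inputs unused, and a time $H$ by which all its packets have arrived, such that with probability at least $\frac34e^{-B}$ the workload of link $jk$ at time $H$ is at least $(\ln K+B)/\theta_1-C\tau\ln\ell$.
\end{lemma}
\begin{proof}
Let $B'=\ln K+B-3\ln\ell$ and $\Delta=B'/\theta_1-3c$. If $\Delta\le0$ the empty pattern will do, so assume $\Delta>0$. Since $\rho\ge1-1/K$, we have $\nu=3$. Put
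\[
n'=\lfloor K/\ell\rfloor,\qquad H=n'\Delta+1/r+2\ell/\theta_1.
\]
Then $n'+7\le K\le n$ and $H\le7K\tau\le7\tau/\ve_2$.

For $h=1,\dots,n'$, load input $h$ with budget $B'$ by a stream that ends at time $(h-1)\Delta-1/r$. These streams go to distinct outputs other than $k$. Add one stream for output $k$ from time $0$ to time $H$. Its packets in $((h-1)\Delta,h\Delta]$ enter at input $h$, and those after time $n'\Delta$ are spread over three more inputs.

Call $h$ {\em good} if $W_h((h-1)\Delta)\ge\Delta$. These events are independent, and by (\ref{eq:load}) each has probability at least $\ell^2e^{-B}/(CK)$. Their probabilities add up to at least $5e^{-B}$. So some input is good with probability at least $1-\exp(-5e^{-B})\ge0.99e^{-B}$. Condition on the marks of the loading streams, and let $h$ be the first good input.

Every marked packet for $k$ that arrives after $(h-1)\Delta$ reaches node $j$ after $h\Delta$, because it either waits at input $h$ or arrives after $h\Delta$. By Chebyshev's inequality, with probability at least $0.95$ there are at least $\lambda(H-(h-1)\Delta)-C(1+\sqrt{\lambda H})$ such packets. By Lemma~\ref{l:spread} with $q=1/M$, with probability at least $0.95$ at most $C$ of them remain at the last three inputs at time $H$.

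Without the conditioning, Lemma~\ref{l:kingman} with $\sigma=1$ shows that the first $n'$ links to node $j$ are all empty at time $H$, except with probability $n'e^{-2\ell}\le e^{-\ell}e^{-B}$. All these events therefore hold together with probability at least $(0.99\cdot0.9-e^{-\ell})e^{-B}\ge\frac34e^{-B}$.

In that case, compare the work that reaches link $jk$ during $(h\Delta,H]$ with the length of this interval. Since $\lambda b=1-\ve_2$, the workload at time $H$ is at least
\[
\Delta-\ve_2H-C\big(b+\sqrt{bH}\big)\ge\Delta-C\tau,
\]
where we used $H\le7\tau/\ve_2$ and $b/\ve_2\le\tau$.
\end{proof}

\subsection{End-to-end lower bound}

\begin{lemma}
\label{l:lower}
If $n\ge1+2/\rho$ then $d(\delta)\ge d_0(\delta)-C\tau\ln\ell$.
\end{lemma}
\begin{proof}
Since $d_0(\delta)\le2\tau\ell$, we may assume $\ell\ge\ell_0$. We find a pattern in which $D\ge d_0(\delta)-C\tau\ln\ell$ with probability greater than $\delta$.

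The {\em prefix} is the pattern of Lemma~\ref{l:rotate} with $B=0$ if $K\ge\ell$, and is empty otherwise. In both cases it leaves $1+\nu$ inputs unused. With probability at least $3/4$ it ends with a workload of at least $V_0=(\ln K)/\theta_1-C\tau\ln\ell$ on link $jk$. One unused input serves as the input $i$ of $P$, and the other $\nu$ carry a spread stream. All later streams go to output $k$. The parts of a pattern follow one another without gaps, except that $P$ arrives $1/r$ after the preceding part ends. We shift time so that $P$ arrives at $0$, and it reaches node $j$ at time $x$.

If link $jk$ has workload $V$ at a time $t<x$, and $Q$ packets reach it during $(t,x)$, then FIFO service gives
\begin{equation}
D\ge t+V+bQ. \label{eq:fifo}
\end{equation}
Now let $B=\ln(1/\delta)-3\ln\ell$. If $B\le0$, the prefix followed by $P$ suffices. So assume $B>0$. In each case below the required events concern disjoint sets of packets, and together they have probability at least $\frac34e^{-B}/(C\ell)^2>\delta$. We shall use that $b/\rho\le\tau$. Also, for $\theta\le\theta_0$ we have $\Lambda(\theta c)\le\theta$, so Lemma~\ref{l:stream}(ii) applies with $y=\theta b$.

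Cases 1--3 establish the first term of (\ref{eq:d0}). The second term can be the larger one only if $\theta_4<\theta_0$, and Case 4 establishes it then.

{\em Case 1: $\theta_0=\theta_1$.} If $K\ge\ell$, use Lemma~\ref{l:rotate} with the present $B$, followed by $P$. If $K<\ell$, load input $i$ with budget $B$, follow with $P$, and use (\ref{eq:load}). Either way $D\ge(\ln K+B)/\theta_1-C\tau\ln\ell$.

{\em Case 2: $\theta_0=\theta_2$.} Use the prefix, a spread stream of duration $T=B/J(\theta_2b)$, and then $P$. By Lemma~\ref{l:stream}(ii) and (\ref{eq:fifo}),
\[
D\ge V_0+T\big(b\Lambda'(\theta_2b)-1\big)-C\tau=V_0+B/\theta_2-C\tau.
\]

The remaining two cases share a construction. Let $\theta=\theta_3$ in Case 3 and $\theta=\theta_4$ in Case 4, and put $\eta=\Lambda(\theta b)$ and $y=\theta b+\eta a$. In both cases $a\Lambda'(y)\ge1$ by convexity. Indeed, in Case 3 we have $\eta a\Lambda'(y)\ge\Lambda(y)-\Lambda(\theta b)=\theta\ge\eta$, and in Case 4 we have $y=\theta_1a$. Define $T>0$ and $x_0\ge0$ by
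\[
x_0=T\big(a\Lambda'(y)-1\big),\qquad TJ(y)+x_0J(\theta b)=B.
\]
Expanding $J$ turns the second equation into
\begin{equation}
B=\theta b\big[T\Lambda'(y)+x_0\Lambda'(\theta b)\big]-T\big(\Gamma(\theta)-\eta\big). \label{eq:cost}
\end{equation}
Send a stream of duration $T$ through input $i$, then $P$, and then a spread stream of duration $(x_0-2c)^+$. We require the event of Lemma~\ref{l:stream}(i) with parameter $y$ for the first stream, and that of Lemma~\ref{l:stream}(ii) with parameter $\theta b$ for the second. The first event gives $x\ge x_0-a-1/r$, so $x>(x_0-2c)^+$. The second stream then delivers at least $x_0\Lambda'(\theta b)-C/\rho$ packets to link $jk$ during $(0,x)$. Here we used $c\Lambda'(\theta b)\le1/\rho$.

{\em Case 3: $\theta_0=\theta_3$.} Precede the construction by the prefix, and apply (\ref{eq:fifo}) at $t=-T-1/r$. All marked packets of the first stream reach node $j$ ahead of $P$. Since $\Gamma(\theta)-\eta=\theta$, (\ref{eq:cost}) gives
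\[
D\ge V_0-T+b\big[T\Lambda'(y)+x_0\Lambda'(\theta b)\big]-C\tau=V_0+B/\theta_3-C\tau.
\]

{\em Case 4: $\theta_4<\theta_0$.} By Lemma~\ref{l:rates}(iii) we have $a>b$. Use no prefix, and apply (\ref{eq:fifo}) at $t=0$. Link $ij$ is busy throughout $(0,x)$ and delivers at least $x/a-1$ packets for $k$ in this interval. Since $\Gamma(\theta)-\eta=\theta_1-\eta=\theta b/a$, (\ref{eq:cost}) gives
\[
D\ge b\big[x_0/a+x_0\Lambda'(\theta b)\big]-C\tau=B/\theta_4-C\tau.
\]

In all cases, replacing $B$ by $\ln(1/\delta)$ changes the bound by at most $6\tau\ln\ell$.
\end{proof}

\subsection{The tradeoff with the number of middle nodes}
\label{s:tradeoff}

Lemmas~\ref{l:upper} and~\ref{l:lower} together give our main result.

\begin{theorem}
\label{t:main}
Consider the router of Section~\ref{s:model} under random routing and admissible traffic, with $M$ active middle nodes and hence power $w(M)$, and suppose that $1<rc<M$. There is an absolute constant $C$ such that for all $0<\delta\le1/2$,
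\[
d(\delta)\le\max\left\{\frac{\ln K}{\theta_1}+\frac{\ln(1/\delta)}{\theta_0},\ \frac{\ln(1/\delta)}{\theta_4}\right\}+C\Big(\tau\ln\ell+\frac\sigma r\Big).
\]
If $n\ge1+2/\rho$, then $d(\delta)$ is also at least this maximum minus $C\tau\ln\ell$. In that case, with the other parameters fixed, $d(\delta)/\ln(1/\delta)\to1/\theta_*$ as $\delta\to0$.
\end{theorem}

For equal speedups the formula simplifies.

\begin{corollary}
\label{c:equal}
Suppose in addition that $\alpha=\beta$. Then $\theta_*$ is the root of $\theta+\Lambda(\theta a)=\theta_1$, and $d_0(\delta)=(\ln K)/\theta_1+\ln(1/\delta)/\theta_*$ with $K=\min\{n,1/\ve\}$. If $n\ge4$, $\ve\to0$ and $K/\delta\to\infty$, then
\[
d(\delta)=(1+o(1))\,\frac{a(1-1/M)}{\ve}\,\ln\frac{\sqrt K}{\delta}+O(\sigma/r).
\]
\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{l:rates}(iii). Since $\rho\theta_*\le\Lambda(\theta_*a)\le\theta_*$, we have $\theta_1/2\le\theta_*\le\theta_1/(1+\rho)$. Uniformly in $M\ge2$,
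\[
\Lambda(y)=\lambda y\big(1+(1-1/M)y/2+O(y^2)\big)\qquad\mbox{as } y\to0,
\]
so $\theta_1a=(1+O(\ve))\,2\ve/(1-1/M)$. Finally $\tau=a/(\rho\ve)$, $\ln\ell=o(\ln(\sqrt K/\delta))$, and $1+2/\rho\le4$ for $\ve\le1/3$.
\end{proof}

Throughput alone requires $ra$ nodes, and $\ve=1-ra/M$ is the share of the active nodes that is powered only to reduce delay. The corollary says that, apart from the burst term, the product of this share and the delay guarantee is asymptotically $a(1-1/M)\ln(\sqrt K/\delta)$. Taking $\delta=1/2$ and $\sigma=1$, the worst-case median delay has order $(a/\ve)\ln K$ for large $K$. By Lemma~\ref{l:kingman}, the median delay in the first stage is only $O(a/\ve)$.

\section{Numerical Results}
\label{s:numerical}

We evaluate the decay rates for the $20\times80\times20$ router considered in \cite{AZ}, with fully loaded ports and internal links of rate $1/20$. Thus $r=1$ and $a=b=20$. The closed-form bound of \cite{AZ} decays at rate at most $\min\{1,(M/20-1)^2\}/(6a)$. (The queue-size plots in that paper use a sharper Chernoff inequality than its closed form.) Table~\ref{tab:rates} compares this rate with the roots of (\ref{eq:roots}). The condition $n\ge1+2/\rho$ holds in every column, so $\theta_*$ is exact. The table compares decay rates only and does not reflect the additive terms.

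\begin{table}[h]
\caption{Decay rates of the delay tail per transmission time}
\label{tab:rates}
\centering
\begin{tabular}{l|ccccc}
Active nodes $M$ & 22 & 30 & 40 & 60 & 80\\ \hline
Load $\rho$ & 0.91 & 0.67 & 0.50 & 0.33 & 0.25\\
Closed form of \cite{AZ}, at most & 0.0017 & 0.042 & 0.17 & 0.17 & 0.17\\
Exact worst case, $\theta_*a$ & 0.101 & 0.437 & 0.755 & 1.21 & 1.54\\
Single queue, $\theta_1a$ & 0.197 & 0.798 & 1.31 & 1.98 & 2.43
\end{tabular}
\end{table}

The gain is largest when few spare nodes are active, and is a factor of about $60$ at $M=22$. The last row shows that provisioning the router from the decay rate of one queue would be too optimistic at each of these loads.

\section{Conclusion}

We have determined the worst-case delay of random routing in a Load-Balanced Router as a function of the number of active middle nodes. The result holds up to an additive $O(\tau\ln\ell+\sigma/r)$, under (\ref{eq:standing}) and for $n\ge1+2/\rho$. Beyond the behavior of a single queue, two effects matter. A packet that waits in the first stage can be overtaken and wait again, and the second stage retains the effect of the worst of many inputs.

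Our lower bound does not cover lightly loaded routers with very few ports. It also relies on a traffic matrix that changes over time. It would be interesting to know how the tradeoff improves when each input-output pair is limited to a fixed rate and a small burst.

\end{document}
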